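# Data Readiness with Procedures That Delete: Two Decidability Dichotomies for Frontier-Guarded Tgds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Workflows that prepare data for a task are often assembled from tools of which only a specification is known. Chirkova, Doyle and Reutter formalized the question of whether a suitable workflow exists as the data-readiness problem. Their decidability results need procedures that never delete a tuple and whose tuple-generating dependencies (tgds) never invent a value. We allow both deletion and invention, over static schemas, and locate the boundary of decidability.

We consider procedures that append to or overwrite whole relations, each specified by an acyclic set of frontier-guarded tgds with heads in its scope. Different procedures may be mutually recursive. A *layout* records which relations may be overwritten together and how data may flow between them. If invented values are first stored in append-only relations, readiness is decidable exactly for the layouts in which every strongly connected set of relations has a member that is overwritten only together with all the others. Without that assumption, it is decidable exactly when the overwritten sets form a chain. In the decidable cases, arbitrary tgds and egds may serve as preconditions and goals, and the correct workflows form a regular language for which an automaton can be computed. In the other cases, readiness is undecidable for fixed procedures without preconditions and a fixed one-atom query.

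## 1 Introduction

Tools for migrating and cleaning data are seldom written for the task at hand. Their users know which tables a tool may touch, what it requires and what it promises. From this they must decide whether some sequence of tools is certain to produce acceptable data.

Chirkova, Doyle and Reutter [1] call this the *data-readiness problem*. Their positive results rest on *safe scope*, which forbids deletions and preconditions, and on *full* tgds, which forbid value invention. Ordinary pipelines violate both restrictions: they rebuild staging tables and generate identifiers. We ask how much deletion automatic assembly can tolerate when the data can grow without bound.

**Motivating example:** A hospital keeps an append-only relation *Stay*(patient, ward). Import tools extend it, creating identifiers for patients and wards as needed. An analyst tracing an infection has two more tools. One rebuilds a relation *Exposed* so that it contains every ward visited by a patient in *Flagged*. The other rebuilds *Flagged* so that it contains every patient who stayed in an exposed ward. Can a planner tell her whether some sequence of the tools guarantees a given constraint?

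Our results show that the answer depends on how the tools are wired together. No planner handles all frontier-guarded tools in which two separately rebuilt tables feed each other. Now let the second tool read an append-only archive of *Exposed* instead. Then a complete planner exists, although the feedback loop is still there. It ceases to exist if the rebuilding tools may also create identifiers directly in the rebuilt tables.

### 1.1 Contributions

We study *refresh procedures*, which append to or overwrite whole relations, have arbitrary dependencies as preconditions, and have acyclic sets of tgds as postconditions. A layout is *nested* if its deletion sets form a chain. It is *anchored* if every strongly connected set of relations has a member that is deleted only together with all the others. A library has *stable identifiers* if its tgds with existential variables write only to append-only relations.

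Our main result, Theorem 1, classifies all layouts for refresh procedures with frontier-guarded tgds over static schemas.

| Layout | Stable identifiers | Unrestricted invention |
|---|---|---|
| nested | decidable | decidable |
| anchored, not nested | decidable | undecidable |
| not anchored | undecidable | undecidable |

The decidable entries come from two more general theorems, which describe *all* correct workflows.

- For anchored layouts and stable identifiers, the correct workflows form a regular language even without guardedness. Computing an automaton reduces to ordinary query entailment (Theorem 2).
- For frontier-guarded procedures whose preservation guarantees form a chain, an automaton is computable under a scoping condition. Here we allow disjunction, cyclic postconditions, updates of single columns and answer-guarded preserved queries (Theorem 3).

**Structure of the Exposition.** Section 2 recalls the framework and Section 3 states the classification. Sections 4 and 5 present the positive results and Section 6 the negative ones. Complete proofs are in the appendix.

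### 1.2 Related Work

**Data readiness:** The framework is developed in [1,2]. In [1], readiness is shown undecidable for safe-scope procedures in general, and decision procedures are given for those with full tgds. We know of no decidability result in this framework that admits deletion together with recursive value invention.

**Planning with new objects:** Plan existence is undecidable for web-service composition [3], and for planning with object creation even without deletions [4]. For knowledge and action bases, decidability of verification and planning has been obtained from weak acyclicity [5] and from a bound on the size of states [6]. Our libraries need satisfy neither condition.

**Temporal logics:** Temporal description logics with rigid roles are typically undecidable [7], because time and data together form a grid. Proposition 2 uses this familiar encoding; its point is that every non-anchored layout supports it. Well-quasi-orders yield decidability for products of modal logics with expanding domains [8].

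**Well-quasi-orders:** We rely on Friedman's gap theorem [9], a word version of which underlies priority channel systems [10]. Deriving regularity from a well-quasi-order is classical [11]. The two-sided search in Theorem 2 is in the spirit of the Valk–Jantzen lemma (see [12]), and its certificates turn ideals into an automaton as in [13]. Theorem 3 combines type elimination [14] with the tree-like models of guarded logics [15].

## 2 Preliminaries

### 2.1 Instances, Queries and Constraints

An *instance* is a finite set of facts over a relational schema and a countably infinite domain. We write $R^I$ for the contents of $R$ in $I$. Procedures do not change the schema, atoms list all attributes of their relation, and constants denote themselves.

A conjunctive query (CQ) is *answer-guarded* if its free variables all occur in one atom. A *projection* of $R$ is a CQ consisting of one $R$-atom with distinct variables. The *total query* $R$ is the projection on all attributes.

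A *dependency* is a sentence
$$\forall \bar x\,\forall\bar y\,\Big(\varphi(\bar x,\bar y)\rightarrow \bigvee_{i}\exists \bar z\,\psi_i(\bar x,\bar z)\Big).$$
The body $\varphi$ is a possibly empty conjunction of relational atoms using all of $\bar x,\bar y$. The head is a possibly empty disjunction, and each $\psi_i$ is a conjunction of relational atoms and equalities. Constants are allowed. Boolean CQs, denial constraints and equality-generating dependencies (egds) are special cases. A *tgd* has a nonempty body, one disjunct, no equalities and no constants.

A dependency is *frontier-guarded* if $\bar x$ is empty or is contained in one body atom, and *guarded* if one body atom contains all of $\bar x,\bar y$. The *flow graph* of a set of tgds has an edge $X\to Y$ whenever some tgd has $X$ in its body and $Y$ in its head. The set is *acyclic* if this graph is.

### 2.2 Procedures

Following [1], a *procedure* is a tuple $P=(\mathit{Scope},\mathcal C_{\rm in},\mathcal C_{\rm out},\mathcal Q_{\rm pres})$. The preconditions $\mathcal C_{\rm in}$ and postconditions $\mathcal C_{\rm out}$ are finite sets of dependencies, and $\mathcal Q_{\rm pres}$ is a finite set of *preserved* CQs. The scope consists of expressions $R[*]$ and $R[A_1,\dots,A_k]$.

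We say that $P$ *opens* $R$ if $R[*]$ is in its scope. Otherwise, the *frame query* of $R$ is its projection on the attributes not listed for $R$ in the scope. A *library* $\Pi$ is a finite set of procedures, and a *workflow* is a word over $\Pi$.

A *run* of $w=P_1\cdots P_n$ on $I$ is a sequence of instances $I=I_0,\dots,I_n$ such that, for each $t\ge1$:

1. $I_t$ satisfies the postconditions of $P_t$;
2. $Q(I_{t-1})=Q(I_t)$ for each frame query $Q$ of $P_t$; and
3. $Q(I_{t-1})\subseteq Q(I_t)$ for each preserved query $Q$ of $P_t$.

Let $\mathit{out}_w(I)$ be the set of final instances of such runs. In [1] the frame queries are conjoined into one query. We impose them separately, so that one empty relation does not release the others.

### 2.3 Gap Embeddings

Consider finite rooted trees labelled from a fixed finite linear order. A *gap embedding* is an injective map $h$ between such trees that preserves labels and lowest common ancestors and satisfies the following condition. If $v'$ is a child of $v$, then every node strictly between $h(v)$ and $h(v')$ has a label at least that of $v'$.

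**Fact 1** (Friedman [9])**.** *In every infinite sequence $T_0,T_1,\dots$ of such trees there are $i<j$ such that $T_i$ has a gap embedding into $T_j$.*

We also use the effective equivalence of monadic second-order logic and finite automata on finite words and on finite trees of bounded degree [16].

## 3 The data-readiness problem

Let $\alpha$ be a finite set of dependencies. A workflow $w$ *readies* $I$ for $\alpha$ if:

- (i) for each prefix $uP$ of $w$, all instances in $\mathit{out}_u(I)$ satisfy the preconditions of $P$;
- (ii) $\mathit{out}_w(I)$ is nonempty; and
- (iii) all instances in $\mathit{out}_w(I)$ satisfy $\alpha$.

Under (i), $\mathit{out}_w(I)$ is the outcome set of [1]. For safe-scope procedures, (i) and (ii) always hold. We write $\mathit{Ready}(I,\Pi,\alpha)$ for the set of workflows that ready $I$ for $\alpha$.

> **DATA READINESS**
>
> **Input:** An instance $I$, a library $\Pi$ and a finite set $\alpha$ of dependencies.
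>
> **Question:** Is $\mathit{Ready}(I,\Pi,\alpha)$ nonempty?

All three conditions reduce to one kind of question. A *test* is a pair $(\Phi,q)$, where $\Phi$ is a finite set of facts and $q$ is a finite disjunction of Boolean CQs with constants. Put
$$\mathit{Wit}(\Phi,q)=\{w\mid \text{some } J\in\mathit{out}_w(I)\text{ has }\Phi\subseteq J\text{ and }J\not\models q\}.$$

**Lemma 1.** *From $I$, $\Pi$ and $\alpha$ one can compute an expression for $\mathit{Ready}(I,\Pi,\alpha)$ built from sets $\mathit{Wit}(\Phi,q)$ by Boolean operations and by concatenation with languages $P\,\Pi^*$.*

### 3.1 Refresh Procedures and Layouts

**Definition 1.** A procedure $P$ is a *refresh procedure* if:

- its postconditions are an acyclic set of tgds;
- its scope consists of expressions $R[*]$ and covers every relation in their heads; and
- its preserved queries are the total queries of some of the relations it opens.

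The remaining opened relations form its *deletion set* $\mathit{Del}(P)$.

Safe-scope procedures are refresh procedures with an empty deletion set and no preconditions. Acyclicity concerns each procedure separately. The *flow graph of a library*, formed from all its postconditions, may have cycles.

A relation is *volatile* if it belongs to some deletion set, and *append-only* otherwise. A library has *stable identifiers* if no postcondition with an existential variable has a volatile relation in its head. This is the practice of recording surrogate keys in a permanent key table. Full tgds may copy the keys from there into volatile relations.

**Definition 2.** A *layout* is a triple $\Lambda=(V,G,\mathcal D)$, where $V$ is a finite set of relation symbols of positive arity, $G$ is a directed graph on $V$, and $\mathcal D$ is a family of subsets of $V$. A library of refresh procedures *conforms* to $\Lambda$ if its deletion sets lie in $\mathcal D\cup\{\emptyset\}$ and its flow edges with both ends in $V$ lie in $G$.

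Relations outside $V$ are necessarily append-only, and a conforming library may use them freely.

**Definition 3.** A relation $X$ *outlives* $Y$ if every member of $\mathcal D$ that contains $X$ also contains $Y$. An *anchor* of $C\subseteq V$ is a member of $C$ that outlives all members of $C$. The layout is *anchored* if every nonempty set that induces a strongly connected subgraph of $G$ has an anchor. It is *nested* if $\mathcal D$ is a chain under inclusion.

Nested layouts are anchored, since in them any two relations are comparable. Layouts with acyclic $G$ are anchored for every $\mathcal D$.

**Example 1.** In the motivating example, $\mathcal D=\{\{\mathit{Flagged}\},\{\mathit{Exposed}\}\}$, so neither relation outlives the other. With flow edges in both directions, the layout is not anchored. The archive removes the edge from *Exposed* to *Flagged*, which makes the layout anchored but not nested.

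Although the definition ranges over all strongly connected sets, it is easy to check.

**Proposition 1.** *A layout is anchored if and only if $V$ has a linear order in which the first element of every strongly connected set is an anchor of that set. This can be decided in polynomial time.*

### 3.2 The Classification

**Theorem 1.** *Let $\Lambda$ be a layout. Consider* DATA READINESS *for libraries of refresh procedures that conform to $\Lambda$ and have frontier-guarded postconditions.*

1. *For libraries with stable identifiers, the problem is decidable if and only if $\Lambda$ is anchored.*
2. *Without that restriction, it is decidable if and only if $\Lambda$ is nested.*

*In the decidable cases one can compute a finite automaton for $\mathit{Ready}(I,\Pi,\alpha)$. In the other cases the problem is undecidable for a fixed library without preconditions and a fixed one-atom Boolean CQ.*

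Part 1 follows from Corollary 1 and Proposition 2 below, and part 2 from Corollary 2 and Proposition 3. The automaton also yields a shortest correct workflow, and decides whether one exists within a given regular or context-free set of permitted schedules.

## 4 Readying Data with Stable Identifiers

A *replica* of a set $\Sigma$ of tgds is a finite set of tgds over disjoint copies of the schema. Each of its members is either a member of $\Sigma$ written over one copy, or a rule $X'(\bar x)\to X''(\bar x)$ between two copies of the same relation. *Entailment* asks whether a Boolean CQ holds in all models, finite or infinite, of an instance and a set of tgds.

**Theorem 2.** *Let $\Pi$ be a library of refresh procedures that has stable identifiers and conforms to an anchored layout. Let $\Sigma$ be the set of all its postconditions. Then $\mathit{Ready}(I,\Pi,\alpha)$ is regular for all $I$ and $\alpha$. An automaton for it can be computed with an oracle for entailment under replicas of $\Sigma$.*

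Regularity thus holds even for libraries with an undecidable readiness problem.

The difficulty is that an extra step can destroy data, so the subsequence order says little about workflows. We compare workflows by their *lineage trees*, which record the versions of relations from which the final relations were computed. In an anchored layout, the gap condition ensures that a skipped part of the lineage hides no harmful deletion.

**Corollary 1.** *Under the hypotheses of Theorem 2, the automaton is computable if $\Sigma$ is weakly acyclic* [17] *or weakly frontier-guarded* [18]*. In particular, it is computable if $\Sigma$ is full or frontier-guarded.*

## 5 Readying Data under Nested Preservation

Without stable identifiers, two rebuilds of a relation may invent different values, and lineage no longer determines contents. We use another method, which applies well beyond refresh procedures.

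A relation is *read-only* if it occurs in no scope. A library is *well scoped* if, for each procedure $P$, every relation in a preserved query of $P$ or in the head of a postcondition of $P$ is opened by $P$ or is read-only.

Let $\mathcal Q$ be the set of all frame and preserved queries of the library. Write $I\sqsubseteq_P J$ if $Q(I)\subseteq Q(J)$ for every frame or preserved query $Q$ of $P$. Define
$$\mathit{Keep}(P)=\{Q\in\mathcal Q\mid I\sqsubseteq_P J\text{ implies }Q(I)\subseteq Q(J)\text{ for all }I,J\}.$$
Membership is an implication between rules from an old copy of the schema to a new one, so one round of the chase decides it. The library has *nested preservation* if the sets $\mathit{Keep}(P)$ form a chain.

**Example 2.** Consider *Visits*(patient, ward, code). A loader opens and preserves this relation. A cleaning tool has scope *Visits*[code] and guarantees $\mathit{Visits}(p,\mathtt{icu},c)\to c=\mathtt{urgent}$. A third tool has scope *Visits*[ward, code] and guarantees $\mathit{Visits}(p,x,c)\to\mathit{Offered}(x,c)$, where *Offered* is read-only. This library is well scoped and has nested preservation.

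**Theorem 3.** *Let $\Pi$ be a well-scoped library with nested preservation, whose postconditions are frontier-guarded dependencies and whose preserved queries are answer-guarded. Then $\mathit{Ready}(I,\Pi,\alpha)$ is regular for all $I$ and $\alpha$, and an automaton for it can be computed.*

The proof follows a bounded number of values through an entire run and records their *history* as a word. It then repeatedly removes histories whose existential requirements no remaining history can meet. Each round leaves a regular language. Nested preservation makes these languages downward closed under gap embeddings, so the elimination stops.

**Corollary 2.** *The automaton is computable for libraries of refresh procedures that have frontier-guarded postconditions and conform to a nested layout.*

Indeed, such a library is well scoped, and $\mathit{Keep}(P)$ consists of the total queries of the relations outside $\mathit{Del}(P)$.

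## 6 Undecidable Layouts

**Proposition 2.** *For every layout that is not anchored, there is a conforming library of refresh procedures, with stable identifiers, guarded postconditions and no preconditions, for which it is undecidable whether a given instance can be readied for $\exists v\,\mathit{Halt}(v)$.*

From a strongly connected set without an anchor we extract a closed walk along which every transfer overwrites its destination. Configurations of a Turing machine can circulate along this walk without mixing, whatever the order of the procedures.

**Proposition 3.** *For every layout that is not nested, there is a conforming library of refresh procedures, with frontier-guarded postconditions and no preconditions, for which the same problem is undecidable. The library has no flow edge between volatile relations.*

Here the configurations are kept in append-only relations. Freshly invented identifiers mark which stored facts are current.

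## 7 Conclusions

For refresh procedures with frontier-guarded tgds, the layout determines whether workflows can be assembled automatically. The exact condition is anchoring when identifiers are stable, and nesting when they are not. Whenever assembly is decidable for a layout, all correct workflows can be described by a computable automaton.

Our algorithms terminate by well-quasi-order arguments, and we prove no complexity bounds. We do not treat schema changes. Functional dependencies are allowed in goals and preconditions but not, in general, in postconditions. Finally, our lower bounds concern whole-relation deletion; we do not claim that nested preservation is necessary for every pattern of column updates.

## A Proofs and Additional Results

### A.1 Proof of Lemma 1

Every permutation of the domain that fixes the values in $I$, $\Pi$ and $\alpha$ preserves $\mathit{out}_w(I)$. Consider a goal or precondition with $k$ universal variables. If it fails in some member of $\mathit{out}_w(I)$, then it fails in some member under an assignment into those values and $k$ fixed fresh ones.

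Each such assignment turns the body into a set $\Phi$ of facts. It turns the head into a disjunction $q$ of Boolean CQs, once we eliminate equalities by substitution and drop the disjuncts that equate distinct values. Hence the set $\mathit{Fail}(\beta)$ of workflows with a final instance violating $\beta$ is a computable finite union of sets $\mathit{Wit}(\Phi,q)$. Finally,
$$\mathit{Ready}(I,\Pi,\alpha)=\mathit{Wit}(\emptyset,\mathit{false})\setminus\Big(\mathit{Fail}(\alpha)\cup\bigcup_{P\in\Pi}\mathit{Fail}(\mathcal C_{\rm in}^P)\,P\,\Pi^*\Big).\qquad∎$$

### A.2 Proof of Proposition 1

Repeatedly take a strongly connected component of the subgraph induced by the relations not yet listed, and list one of its anchors. If some component has no anchor, the layout is not anchored.

Otherwise all relations get listed. Every strongly connected set lies inside the component from which its first element was taken, so that element is an anchor of the set. Conversely, the existence of such an order implies that the layout is anchored. ∎

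### A.3 The Chase for Refresh Procedures

Fix a library of refresh procedures, an instance $I$ and a test $(\Phi,q)$. An *action* is a pair $a=(P,\Psi)$, where $\Psi\subseteq\Phi$ mentions only relations opened by $P$. It inherits the postconditions and deletion set of $P$.

Skolemize the postconditions, replacing each existential variable $z$ of a tgd $\rho$ of $P$ by $f_{P,\rho,z}(\bar x)$. If the head of $\rho$ mentions a volatile relation, the function symbol is also *stamped* with the number of the current step. We regard distinct Skolem terms as distinct fresh values.

The *chase* of $u=a_1\cdots a_n$, where $a_t=(P_t,\Psi_t)$, is the following sequence. Let $J_0=I$. To obtain $J_t$ from $J_{t-1}$, empty the relations in $\mathit{Del}(a_t)$, add $\Psi_t$, and close under the Skolemized postconditions of $P_t$. Write $J(u)=J_n$. By acyclicity each $J_t$ is finite, and so the chase is a run of $P_1\cdots P_n$.

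A *weak run* of $u$ is a sequence $M_0,\dots,M_n$ of possibly infinite sets of facts such that $I\subseteq M_0$ and, for $t\ge1$:

- $M_t$ contains $\Psi_t$ and satisfies the postconditions of $P_t$; and
- $X^{M_{t-1}}\subseteq X^{M_t}$ for all $X\notin\mathit{Del}(a_t)$.

**Lemma 2.** *If $J(u)\models q$, then $M_n\models q$ for every weak run of $u$.*

*Proof.* We interpret the Skolem symbols of a tgd $\rho$ of $P$ at a tuple $\bar d$. For unstamped symbols, take the first $t$ such that $P_t=P$ and the body of $\rho$ holds in $M_t$ with $\bar x=\bar d$, and choose witnesses for the head in $M_t$. The head relations are append-only, so these witnesses remain valid later. For symbols stamped $t$, choose witnesses in $M_t$ if $P_t=P$ and the body holds there. In all other cases choose arbitrary values.

By induction on $t$ and on rule applications, evaluating terms maps $J_t$ homomorphically into $M_t$. This map fixes the constants of $q$. ∎

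For $w=P_1\cdots P_n$, let $\hat w$ be the action word in which $\Psi_t$ consists of the facts of $\Phi$ whose relation is opened for the last time at step $t$.

**Lemma 3.** *We have $w\in\mathit{Wit}(\Phi,q)$ if and only if $J(\hat w)\not\models q$ and $I$ contains every fact of $\Phi$ whose relation is never opened in $w$.*

*Proof.* If both conditions hold, the chase of $\hat w$ is a witnessing run. Conversely, take a run whose final instance contains $\Phi$ and falsifies $q$. A relation changes only when it is opened. Hence the second condition holds and the run is a weak run of $\hat w$. Lemma 2 gives the first condition. ∎

### A.4 Proof of Theorem 2

A finite transducer reading from right to left computes $w\mapsto\hat w$, and the second condition of Lemma 3 is regular. By Lemmas 1 and 3, it therefore suffices to treat the language
$$L=\{u\mid J(u)\models q\}$$
of action words.

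Identifiers are stable, so no symbol is stamped. An action $a$ thus acts as a fixed operator $F_a$ on possibly infinite sets of facts. This operator is monotone and commutes with directed unions.

Order the relations by listing those outside $V$ first, followed by $V$ as in Proposition 1. Then:

(∗) If $X$ is the first relation of a strongly connected set $C$ of the library's flow graph, every action that deletes $X$ deletes all of $C$.

**Lineage trees.** For $u=a_1\cdots a_n$, form a graph on the pairs $(t,X)$ with $0\le t\le n$. For $t\ge1$, the successors of $(t,X)$ are:

- the pairs $(t,Y)$ such that a postcondition of $a_t$ has $Y$ in its body and $X$ in its head; and
- the pair $(t-1,X)$, if $X\notin\mathit{Del}(a_t)$.

Add a root whose successors are all pairs $(n,X)$. This graph is acyclic, and $T(u)$ is its unfolding from the root.

A copy of $(t,X)$ has label $(X,a_t)$, where $a_0$ is a dummy symbol, and *value* $X^{J_t}$. The root has a label of its own and value $J(u)$. Order the other labels by their relation first, breaking ties arbitrarily, and place the root label anywhere.

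The children of a node have pairwise distinct relations, because each procedure is acyclic. The label of a node determines this set of relations. It also determines a monotone function that yields the node's value from the values of its children.

**Claim 1.** *Suppose that a downward path leads from $(t,X)$ to $(s,X)$ and visits no relation earlier than $X$. Then $X^{J_s}\subseteq X^{J_t}$.*

The relations on the path form a strongly connected set with first element $X$. For each $j$ with $s<j\le t$, the path takes a step from some $(j,Y)$ to $(j-1,Y)$. So $a_j$ does not delete $Y$, and by (∗) it does not delete $X$. This proves the claim.

**Claim 2.** *If $T(u)$ has a gap embedding $h$ into $T(u')$, then $J(u)\subseteq J(u')$.*

We show, from the leaves upwards, that the value of each node $v$ is contained in that of $h(v)$. This suffices because $h$ maps root to root.

For a child $v'$ of $v$, let $c(v')$ be the child of $h(v)$ on the path to $h(v')$. The map $c$ is injective, since $h$ preserves lowest common ancestors. The nodes $v$ and $h(v)$ have the same label, so $c$ induces a permutation of their common set of child relations. By the gap condition, this permutation sends no relation to an earlier one. It is therefore the identity.

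So $v'$, $c(v')$ and $h(v')$ have the same relation, and the gap condition lets us apply Claim 1 to the path from $c(v')$ to $h(v')$. Together with the induction hypothesis, this gives
$$\mathit{value}(v')\subseteq\mathit{value}(h(v'))\subseteq\mathit{value}(c(v')).$$
Applying the monotone function shared by $v$ and $h(v)$ completes the induction.

**Regularity.** For a set $B$ of action words, let ${\uparrow}B$ consist of the words $u'$ such that $T(u)$ has a gap embedding into $T(u')$ for some $u\in B$. By Claim 2, $B\subseteq L$ implies ${\uparrow}B\subseteq L$. Start with $B=\emptyset$ and keep adding a word of $L\setminus{\uparrow}B$. By Fact 1 this stops, so $L={\uparrow}B$ for a finite $B$.

For every finite $B$, an automaton for ${\uparrow}B$ is computable. Indeed, receiving a gap embedding from one of finitely many fixed trees is first-order definable using the ancestor relation. It is therefore recognized by a deterministic bottom-up tree automaton, with children ordered by their relations. The tuple of states at the nodes $(t,X)$ is a function of $a_t$ and of the tuple at time $t-1$. These tuples are the states of a word automaton. Hence $L$ is regular.

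**Certificates.** It remains to recognize when $B$ is large enough. Let $\mathcal A$ be a complete deterministic automaton over actions, with initial state $s_0$. Take a copy $X^s$ of each relation for each state $s$, and a copy $X^{s,a}$ for each state $s$ and action $a$. The theory $\Theta_{\mathcal A}$ contains the facts of $I$ over copy $s_0$. For each transition from $s$ to $s'$ on $a=(P,\Psi)$, it also contains:

- $X^s(\bar x)\to X^{s,a}(\bar x)$ for all $X\notin\mathit{Del}(a)$;
- the facts $\Psi$ and the postconditions of $P$, over copy $(s,a)$; and
- $X^{s,a}(\bar x)\to X^{s'}(\bar x)$ for all $X$.

Call $\mathcal A$ *certified* if there is no rejecting state $s$ such that $\Theta_{\mathcal A}$ entails $q$ over copy $s$. The oracle decides this, because the rules form a replica of $\Sigma$, and because under tgds a disjunction of CQs is entailed only if some disjunct is.

**Claim 3.** *A certified automaton accepts every word of $L$.*

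Suppose that $u=a_1\cdots a_n$ leads through states $s_0,\dots,s_n$, with $s_n$ rejecting. Take a model of $\Theta_{\mathcal A}$ in which $q$ fails over copy $s_n$. Its copies $s_0,(s_0,a_1),\dots,(s_{n-1},a_n)$ form a weak run of $u$, whose last member is contained in copy $s_n$. By Lemma 2, $u\notin L$.

**Claim 4.** *Some certified automaton accepts exactly $L$.*

Take a complete deterministic automaton for $L$ in which all states are reachable, and write $pa$ for the successor of state $p$ on $a$. Let $\mathcal R_p$ be the set of instances $J(u)$ for words $u$ leading to $p$.

By Claim 2 and Fact 1, inclusion is a well-quasi-order on $\mathcal R_p$. Every well-quasi-order is a finite union of *ideals*, that is, of nonempty downward-closed directed subsets [12, Lemma 2.6 and Proposition 2.10]. Fix such a decomposition of each $\mathcal R_p$.

The states of $\mathcal A$ are the pairs $(p,U)$, where $U$ is one of the chosen ideals of $\mathcal R_p$. A pair accepts if $p$ does. The initial state consists of the old initial state and one of its ideals containing $I$.

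For a state $(p,U)$ and an action $a$, the set $\{F_a(J)\mid J\in U\}$ is a directed subset of $\mathcal R_{pa}$. A directed set covered by finitely many downward-closed sets lies in one of them. So this set lies in a chosen ideal $U'$, and we let $(pa,U')$ be the successor state. Clearly $\mathcal A$ accepts $L$.

Interpret copy $(p,U)$ as $\bigcup U$, and copy $((p,U),a)$ as
$$F_a\Big(\bigcup U\Big)=\bigcup_{J\in U}F_a(J)\subseteq\bigcup U'.$$
This is a model of $\Theta_{\mathcal A}$. If $p$ rejects, no member of $U$ satisfies $q$. Since $U$ is directed, neither does $\bigcup U$. Hence $\mathcal A$ is certified.

**The algorithm.** Enumerate all pairs $(B,\mathcal A)$ with $B$ finite. Stop when $B\subseteq L$, the automaton $\mathcal A$ is certified, and its language is contained in ${\uparrow}B$. The first condition is checked by computing finite chases, and the last by comparing automata.

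Such a pair exists, by the finite basis and Claim 4. For any such pair, Claim 3 gives $L\subseteq L(\mathcal A)\subseteq{\uparrow}B\subseteq L$. ∎

### A.5 Proof of Corollary 1

Entailment is decidable for weakly acyclic and for weakly frontier-guarded sets of tgds [17,18]. It suffices to show that replicas stay in these classes. Map each position of a copied relation to the original position.

A cycle through a special edge in the position graph of a replica maps to a closed walk through a special edge for $\Sigma$, after contracting the edges of the copying rules. So weak acyclicity is preserved.

By induction on their definition, affected positions of a replica map to affected positions of $\Sigma$. An atom guarding the affected frontier variables of a tgd of $\Sigma$ therefore still does so in each copy. The copying rules are guarded. ∎

### A.6 Proof of Theorem 3

By Lemma 1, it suffices to compute an automaton for $\mathit{Wit}(\Phi,q)$.

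**Relaxing the frame.** For $w=P_1\cdots P_n$ and $1\le t\le n+1$, let $Z_t$ be the set of relations opened by none of $P_t,\dots,P_n$. These sets increase with $t$ and contain the read-only relations. The set $Z_{n+1}$ contains all relations.

A *relaxed run* is a sequence of instances $I=I_0,\dots,I_n$ such that, for $t\ge1$, the instance $I_t$ satisfies the postconditions of $P_t$ and

(†) $Q(I_{t-1})\subseteq Q(I_t)$ for all $Q\in\mathit{Keep}(P_t)$, with equality if $Q$ is a projection of a relation in $Z_t$.

**Claim 5.** *Runs and relaxed runs of $w$ have the same final instances.*

First we show that a run is a relaxed run. Only the equalities need proof. Let $Q\in\mathit{Keep}(P_t)$ be a projection of $R\in Z_t$. If $R$ is read-only, it does not change. Otherwise, as $\Pi$ is well scoped, $R$ occurs in no preserved query of $P_t$. Then $Q$ projects only on attributes of the frame query of $R$, since otherwise changing one value in a one-fact instance would refute $Q\in\mathit{Keep}(P_t)$. So the answers to $Q$ do not change.

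Conversely, let $I_0,\dots,I_n$ be a relaxed run. Put $J_0=I$. If $P_t$ opens $R$, put $R^{J_t}=R^{I_t}$. Otherwise let $Q$ be the frame query of $R$, and keep those tuples of $R^{I_t}$ whose projection lies in $Q(J_{t-1})$.

Then $J_t\subseteq I_t$. The frame conditions hold because $Q(J_{t-1})\subseteq Q(I_{t-1})\subseteq Q(I_t)$.

By induction, $J_t$ and $I_t$ agree on $Z_{t+1}$. Indeed, a relation in $Z_{t+1}$ is either opened by $P_t$ or lies in $Z_t$, and in the latter case the equality in (†) shows that no tuple is dropped. In particular, $J_n=I_n$.

Moreover, $J_t$ and $I_t$ agree on every relation in a head or preserved query of $P_t$, since such a relation is opened or read-only. So $J_t$ satisfies the postconditions, and $Q(J_{t-1})\subseteq Q(I_t)=Q(J_t)$ for each preserved $Q$. This proves the claim.

**A local formulation.** For each $Q\in\mathcal Q$, add a relation $W_Q$ and the two dependencies expressing $W_Q(\bar x)\leftrightarrow Q(\bar x)$. They are frontier-guarded because $Q$ is answer-guarded. We now read (†) as a condition on the $W_Q$-facts. Let $\Sigma_t$ consist of these definitions together with:

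- if $t\ge1$, the postconditions of $P_t$;
- if $t=0$, the facts of $I$, and $R(\bar x)\to\bigvee_{\bar c\in R^I}\bar x=\bar c$ for each original relation $R$; and
- if $t=n$, the facts of $\Phi$, and the denial of each disjunct of $q$.

Facts count as dependencies with an empty body. All members of $\Sigma_t$ are frontier-guarded. By Claim 5, $w\in\mathit{Wit}(\Phi,q)$ if and only if there are instances $M_t\models\Sigma_t$, for $0\le t\le n$, that satisfy (†).

We may allow the $M_t$ to be infinite. For fixed $w$, these requirements and the distinctness of the constants form a sentence of guarded-negation first-order logic over $n+1$ copies of the schema. Every satisfiable sentence of that logic has a finite model [15].

**Histories.** Only finitely many dependencies occur in the sets $\Sigma_t$, over all workflows. Let $K_0$ be the set of their constants. Let $k$ bound their numbers of variables, and let $m\ge1$ bound their numbers of body atoms. Obtain a set $K$ of *names* by adding $k$ new constants to $K_0$.

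A *pattern* is a Boolean CQ with at most $m$ atoms and with constants in $K$. Ground atoms and the empty conjunction are patterns. Up to renaming of variables, there are finitely many. A *state* is a set of patterns that contains every pattern entailed by its conjunction.

A *history over $w$* is a sequence $S_0,\dots,S_n$ of states whose ground $W_Q$-atoms satisfy (†).

A *demand* of a history consists of a time $t$, a dependency $\varphi(\bar x,\bar y)\to\bigvee_i\exists\bar z\,\psi_i(\bar x,\bar z)$ of $\Sigma_t$, and a tuple $\bar c$ of names with $\exists\bar y\,\varphi(\bar c,\bar y)\in S_t$. A history $S'_0,\dots,S'_n$ over the same workflow *meets* this demand if:

- at all times, the two histories agree on the patterns with constants in $K_0\cup\bar c$; and
- for some $i$ and some tuple $\bar e$ of names, the relational atoms of $\psi_i(\bar c,\bar e)$ belong to $S'_t$, and its equalities have identical sides.

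Let $\mathcal H_0$ be the set of all histories over all workflows. Let $\mathcal H_{d+1}$ consist of the histories in $\mathcal H_d$ each of whose demands is met by a member of $\mathcal H_d$.

Encode a history as a word whose letter at position $t$ records $P_t$, $Z_t$, whether $t=n$, and $S_t$. Position $0$ uses dummy symbols for $P_0$ and $Z_0$. The first three components determine $\Sigma_t$.

The set $\mathcal H_0$ is regular. Given an automaton for $\mathcal H_d$, the definition of $\mathcal H_{d+1}$ is monadic second-order: it quantifies over positions, over finitely many dependencies and tuples, and over a second labelling of the positions by states. So an automaton for each $\mathcal H_d$ is computable.

**Claim 6.** *For some $d$ we have $\mathcal H_{d+1}=\mathcal H_d$.*

Call a strictly increasing map $h$ from the positions $0,\dots,|u|$ of a workflow $u$ to those of a workflow $w$ *admissible* if it preserves the first three components and, in $w$,
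$$Z_j=Z_{h(t)}\quad\text{and}\quad\mathit{Keep}(P_j)\supseteq\mathit{Keep}(P_{h(t)})\qquad\text{whenever }h(t-1)<j<h(t).$$

We show by induction on $d$ that if $H\in\mathcal H_d$ is a history over $w$, then $H\circ h$ is a history over $u$ in $\mathcal H_d$. For $d=0$, every inclusion or equality that (†) requires at step $t$ of $u$ holds at all steps $h(t-1)+1,\dots,h(t)$ of $w$. It therefore holds by transitivity. For the induction step, a demand of $H\circ h$ at time $t$ is a demand of $H$ at time $h(t)$. If $H'$ meets the latter, then $H'\circ h$ meets the former.

Suppose now that the claim fails, and choose $H_d\in\mathcal H_d\setminus\mathcal H_{d+1}$ for every $d$. Order the letters by $|Z|$, then by $|\mathit{Keep}(P)|$, and then arbitrarily, with the letters for position $0$ first. View each history as a path rooted at position $0$. Fact 1 gives $d<e$ and a gap embedding $h$ of $H_d$ into $H_e$.

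Let $h(t-1)<j<h(t)$. The gap condition gives $|Z_j|\ge|Z_{h(t)}|$. Since $Z_j\subseteq Z_{h(t)}$, these sets are equal. The gap condition then gives $|\mathit{Keep}(P_j)|\ge|\mathit{Keep}(P_{h(t)})|$, and nested preservation turns this into containment.

So $h$ is admissible. Hence $H_d=H_e\circ h\in\mathcal H_e\subseteq\mathcal H_{d+1}$, a contradiction. This proves the claim.

Equality of regular languages is decidable, so we can compute the limit $\mathcal H$ of the sequence. Every demand of a member of $\mathcal H$ is met in $\mathcal H$.

**Claim 7.** *We have $w\in\mathit{Wit}(\Phi,q)$ if and only if $\mathcal H$ contains a history over $w$.*

($\Rightarrow$) Take instances $M_t\models\Sigma_t$ satisfying (†). For each injection $\pi$ of $K$ into the domain that fixes $K_0$, let $H^\pi$ record the patterns true in each $M_t$ under $\pi$. This is a history.

Consider a demand of $H^\pi$ with time $t$ and tuple $\bar c$. Its head has witnesses in $M_t$. By the choice of $k$, some such injection $\pi'$ agrees with $\pi$ on $K_0\cup\bar c$ and has these witnesses in its range. Then $H^{\pi'}$ meets the demand. By induction, all the histories $H^\pi$ belong to every $\mathcal H_d$.

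($\Leftarrow$) Build a tree whose nodes carry histories over $w$ from $\mathcal H$. Each node has one child for each of its demands, carrying a history that meets that demand.

At the root, names denote distinct values, and the names in $K_0$ denote themselves. At the child for a demand with tuple $\bar c$, the names in $K_0\cup\bar c$ keep their denotations, and the other names denote distinct fresh values. Thus the nodes that name a given value form a connected subtree, and they all use the same name for it.

Let $M_t$ consist of the facts denoted by the ground atoms in the states $S_t(v)$ of all nodes $v$. Condition (†) holds because it holds at each node.

We show that a pattern $p$ that is true in $M_t$ under the naming of $v$ belongs to $S_t(v)$. Fix a match of $p$, and for each atom fix a node that supplies its image. We use induction on the size of the smallest subtree containing these nodes and $v$.

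Replace each variable whose value is named at $v$ by that name. The resulting pattern $p'$ entails $p$. Its atoms supplied by $v$ are ground and belong to $S_t(v)$. For each neighbour $v'$ of $v$ in that subtree, let $p_{v'}$ consist of the atoms supplied on the side of $v'$.

By connectedness, the constants of $p_{v'}$ are names shared by $v$ and $v'$, and no variable occurs in two of these pieces. The induction hypothesis gives $p_{v'}\in S_t(v')$. Agreement along the edge gives $p_{v'}\in S_t(v)$. The pieces and the ground atoms together entail $p'$, so $p\in S_t(v)$.

Finally, suppose that the body of a dependency of $\Sigma_t$ matches in $M_t$. Take a node that supplies the image of the atom guarding $\bar x$, or the root if $\bar x$ is empty. This node names the values of $\bar x$. By what we just showed, it has the corresponding demand, and the child for that demand supplies the head. Hence $M_t\models\Sigma_t$, which proves the claim.

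Projecting the automaton for $\mathcal H$ on the procedure components, and dropping position $0$, gives an automaton for $\mathit{Wit}(\Phi,q)$. ∎

### A.7 Proof of Proposition 2

**A cycle of overwrites.** Let $C$ be a strongly connected set without an anchor. For each $Y\in C$ there is an $E\in\mathcal D$ with $Y\in E$ and $C\not\subseteq E$. A shortest path within $C$ from $C\setminus E$ to $Y$ is simple, starts outside $E$, and has all its other vertices in $E$. Call it a *segment* with deletion set $E$.

Every vertex of $C$ ends a segment. Following segments backwards, we therefore find a closed walk
$$X_0\to X_1\to\dots\to X_\ell=X_0$$
that is a concatenation of segments. Relations may repeat along the walk, and indices are read modulo $\ell$. We write $X(v)$ for $X(v,\dots,v)$.

**The machine.** Fix a deterministic Turing machine with a one-way tape and an undecidable halting problem. Encode its configurations in the usual way as maps $c_\tau:\mathbb N\to\Gamma$, for a finite alphabet $\Gamma$, so that $c_\tau(0)={\vdash}$ and
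$$c_{\tau+1}(i)=\delta\big(c_\tau(i-1),c_\tau(i),c_\tau(i+1)\big)\qquad(i\ge1).$$
We arrange that the machine halts if and only if a symbol $\star$ appears, and that $\star$ then stays in its cell.

**Initial instance.** A tape cell is represented by a *block*: a tuple $b$ of values $b[\gamma,j]$, indexed by $\gamma\in\Gamma$ and $0\le j<\ell$. We use append-only relations *First*, *Win*, *End*, *Next*, *Init* and *Halt*, all outside $V$.

Given an input, take blocks $b_0,\dots,b_r$ of pairwise distinct values, where $r\ge2$ and all cells beyond $r$ are initially blank. The instance consists of:

- $\mathit{First}(b_0)$ and $\mathit{End}(b_{r-1},b_r)$;
- $\mathit{Win}(b_{i-1},b_i,b_{i+1})$ for $1\le i<r$; and
- $\mathit{Init}(b_i[c_0(i),0])$ for $0\le i\le r$.

**Set of procedures.** The procedures *Extend*, *Advance* and *Report* open only their head relations and delete nothing. Their respective postconditions are
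$$\mathit{End}(\bar x,\bar y)\to\exists\bar z\ \mathit{Win}(\bar x,\bar y,\bar z)\wedge\mathit{Next}(\bar y,\bar z)\wedge\mathit{Init}(\bar z[\mathit{blank},0]),$$
$$\mathit{Next}(\bar y,\bar z)\to\mathit{End}(\bar y,\bar z),$$
$$\mathit{Win}(\bar x,\bar y,\bar z)\wedge X_0(\bar y[\star,0])\to\mathit{Halt}(\bar y[\star,0]).$$

The procedure *Start* opens and deletes a member of $\mathcal D$ containing $X_0$. Its postcondition is $\mathit{Init}(v)\to X_0(v)$.

Each segment has a procedure that opens and deletes the segment's deletion set. For each edge $X_j\to X_{j+1}$ of the segment and all $\gamma_1,\gamma_2,\gamma_3\in\Gamma$, it has the postconditions
$$\mathit{First}(\bar x)\to X_{j+1}(\bar x[{\vdash},j+1]),$$
$$\mathit{Win}(\bar x,\bar y,\bar z)\wedge X_j(\bar x[\gamma_1,j])\wedge X_j(\bar y[\gamma_2,j])\wedge X_j(\bar z[\gamma_3,j])\to X_{j+1}(\bar y[\delta(\gamma_1,\gamma_2,\gamma_3),j+1]).$$

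Segments are simple paths, so each procedure is acyclic. The library is guarded, has stable identifiers, conforms to the layout and does not depend on the input.

**Correctness.** By Section A.3 with $\Phi=\emptyset$, a workflow readies the instance for $\exists v\,\mathit{Halt}(v)$ if and only if its chase produces a *Halt* fact. The Skolem symbols of *Extend* are unstamped, so the blocks of the chase always form one sequence $b_0,\dots,b_N$.

At any point of the chase, let *row $j$* be the set of pairs $(i,\gamma)$ such that $X_j(b_i[\gamma,j])$ holds. We claim that each row is always contained in the graph of a single configuration $c_\tau$.

Every procedure that writes to a row first empties it. *Start* fills row $0$ with part of $c_0$. The rules for an edge fill row $j+1$ with part of $c_{\tau+1}$ whenever row $j$ is part of $c_\tau$. All other rows are emptied or left unchanged. This proves the claim, so *Halt* is produced only if the machine halts.

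Conversely, suppose that $c_T(i)=\star$. We may take $T$ to be a multiple of $\ell$. Alternate *Extend* and *Advance* until $N>i+T$. Apply *Start*, and then apply the segment procedures in cyclic order for $T/\ell$ rounds.

A segment procedure does not delete the row from which it starts. After $\tau$ edges, the current row therefore contains $c_\tau$ on cells $0,\dots,N-\tau$. In the end row $0$ contains $(i,\star)$, and *Report* produces a *Halt* fact. ∎

### A.8 Proof of Proposition 3

Choose $E_0,E_1\in\mathcal D$ and relations $X_0\in E_0\setminus E_1$ and $X_1\in E_1\setminus E_0$. Take the construction of Section A.7 with $\ell=2$, where the segment $X_{1-j}\to X_j$ has deletion set $E_j$ and *Start* has deletion set $E_0$. These two edges need not belong to $G$, so we remove them as follows.

Add append-only relations $\mathit{Own}_j$ (binary) and $\mathit{On}_j$ (unary) for $j=0,1$, and make three changes in order.

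1. Replace each body atom $X_j(v)$ by $\mathit{Own}_j(v,\nu)\wedge X_j(\nu)\wedge\mathit{On}_j(\nu)$, using a new variable $\nu$ for each atom.
2. Replace each resulting rule $\varphi\to X_j(v)$ by $\varphi\wedge\mathit{Own}_j(v,\nu)\wedge X_j(\nu)\to\mathit{On}_j(\nu)$, again with $\nu$ new.
3. Let each procedure that deletes $E_j$ also open and preserve $\mathit{Own}_j$ and $\mathit{On}_j$. For each variable $v$ among $\bar x,\bar y,\bar z$, give it the postcondition
$$\mathit{Win}(\bar x,\bar y,\bar z)\to\exists\nu\ \mathit{Own}_j(v,\nu)\wedge X_j(\nu).$$

Each new or modified rule has one frontier variable, and is therefore frontier-guarded. Each procedure is still acyclic. The only flow edges into $X_0$ and $X_1$ come from *Win*, so the library conforms to the layout whatever $G$ is.

Redefine row $j$ as the set of pairs $(i,\gamma)$ for which
$$\exists\nu\ \mathit{Own}_j(b_i[\gamma,j],\nu)\wedge X_j(\nu)\wedge\mathit{On}_j(\nu)$$
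holds.

Consider a chase step that deletes $E_j$. The Skolem symbols from item 3 are stamped, so afterwards $X_j$ contains only identifiers created in this step. Each of them has exactly one owner, and every value of every existing block owns at least one. Such an identifier is in $\mathit{On}_j$ exactly when a rule from item 2 fires for its owner in this step.

Row $j$ is therefore recomputed exactly as in Section A.7. Row $1-j$ is unchanged, because $X_{1-j}\notin E_j$. Under every workflow the rows thus evolve as before, and the same reduction applies. ∎
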